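# NUMERICAL INTEGRATION USING V-UNIFORMLY ERGODIC MARKOV CHAINS: OPTIMAL CLASSES OF INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $V$-uniformly ergodic Markov chain, Mathé proved that $N$ times the mean square error of the sample mean converges to the asymptotic variance, uniformly on bounded sets of bounded integrands, if $V$ is integrable with respect to the initial distribution. We extend this to classes of unbounded integrands whose tails are uniformly small in a norm built from decreasing rearrangements on the level sets of $V$. The initial distribution $\nu$ need only satisfy $\nu(V>s)=o(1/\log s)$. For an atomless target and centred integrands, the tail condition is necessary and sufficient for the asymptotics to hold for all $V$-uniformly ergodic kernels and all initial distributions with bounded density. An example shows that the condition on $\nu$ cannot be weakened.

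*2020 Mathematics Subject Classification.* 60J05; Secondary: 65C05.

*Key words and phrases.* numerical integration, $V$-uniform ergodicity, mean square error, decreasing rearrangement.

## 1. Introduction

Let $\pi$ be a probability on $X$, and let $X_0,X_1,\dots$ be a Markov chain with initial distribution $\nu$ and a kernel $K$ which leaves $\pi$ invariant. The integral $\pi(f)=\int f\,d\pi$ is estimated by
$$\vartheta_N(f):=\frac1N\sum_{j=1}^N f(X_j),$$
with error
$$e_N(f,\nu):=\big(\mathbb E_\nu|\vartheta_N(f)-\pi(f)|^2\big)^{1/2}.$$
Write $\Phi(f)$ for the asymptotic variance. Our question is for which classes $F$ and which $\nu$ one has
$$\lim_{N\to\infty}\ \sup_{f\in F}\big|Ne_N^2(f,\nu)-\Phi(f)\big|=0. \tag{1}$$
For $V$-uniformly ergodic chains, Mathé [9, Thm. 1] obtained (1) when $F$ is uniformly bounded and $\nu(V)<\infty$. Under a smoothing assumption on the kernel he also treated bounded sets in $L^2(V\pi)$.

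Three kinds of results go beyond bounded integrands.

- *Growth conditions.* The central limit theorem holds if $f^2\le V$ [10, Thm. 17.0.1]. Under a one-step minorization, Łatuszyński, Miasojedow and Niemiro [8] bound the error from above with the exact leading term, and make the bound explicit for such $f$.
- *Moment conditions.* By Rio [11] and Doukhan, Massart and Rio [4], the asymptotic variance is finite if $f^2\log^+|f|$ is integrable. Square integrability does not suffice (Bradley [2], Häggström [5]).
- *Spectral conditions.* Rudolf [12] assumes a spectral gap in $L^2(\pi)$, and Hofstadler [6] a bounded inverse of $I-P$ on the centred functions of $L^2(\pi)$. Neither follows from $V$-uniform ergodicity, cf. [7].

For one given kernel and integrand, Brown, Rosenthal and Zhou [3] characterize the central limit theorem through the Poisson equation. We ask instead for a criterion for (1) which involves only $\pi$, $V$, $\nu$ and the size of the integrands along the chain.

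The criterion uses a norm $[f]_\pi$ which depends only on the joint law of $|f|$ and $V$. Theorem 1 derives (1) from uniform smallness of the tails of $F$ in this norm, taken for $\pi$ and for the mean occupation measures of the chain, together with $\nu(V>s)=o(1/\log s)$. The norm is finite under the growth condition, under the moment condition, and on $L^2(V\pi)$. In general it is also finite for functions outside the sum of these three spaces.

Theorem 2 is the converse. Let $\pi$ be atomless and $F$ centred. Then (1) holds for all $V$-uniformly ergodic kernels and all $\nu$ with bounded density if and only if the tails of $F$ are uniformly small in $[\,\cdot\,]_\pi$. Likewise, the uniform order $N^{-1/2}$ holds for all these pairs if and only if $F$ is bounded in this norm. Necessity refers to the family of all such kernels; an individual kernel may do better.

## 2. Preliminaries

Let $(X,\mathcal F)$ be countably generated, and let $V:X\to[1,\infty)$ be measurable with $\pi(V)<\infty$. Put $Pf(x):=\int f(y)K(x,dy)$. As in [10, Chap. 16], $K$ is *$V$-uniformly ergodic* if there are $M\ge1$ and $0<\rho<1$ such that
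$$|P^nf(x)-\pi(f)|\le M\rho^nV(x)\qquad\text{for all } |f|\le V,\ x\in X,\ n\ge0. \tag{2}$$
Since $\nu$ may be singular with respect to $\pi$, functions are defined everywhere and pointwise bounds hold everywhere. The letter $C$ denotes constants depending only on $M$, $\rho$ and $\pi(V)$.

The *levels* of $V$ are the sets
$$L_k:=\{2^k\le V<2^{k+1}\},\qquad k\ge0.$$
We let $\ell:=k+1$ on $L_k$. Note that $\pi(L_k)\le2^{-k}\pi(V)$, $\ell\le V$ and $\ell^2\le3V$.

**Definition 1.** Let $\mu$ be a finite measure and $f$ a measurable function. Put $A_{k,s}:=L_k\cap\{|f|>s\}$, and let
$$f_k^*(u):=\int_0^\infty \mathbf 1\{\mu(A_{k,s})>u\}\,ds,\qquad u>0,$$
be the decreasing rearrangement of $f\mathbf 1_{L_k}$ with respect to $\mu$. We define
$$Q_{f,\mu}:=\sum_{k\ge0}f_k^*,\qquad [f]_\mu:=\Big(\int_0^\infty Q_{f,\mu}(u)^2\,du\Big)^{1/2}.$$

Thus $f$ is rearranged separately on each level, and the rearrangements are added. For $V\equiv1$ this gives the norm of $L^2(\mu)$. By Tonelli's theorem,
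$$[f]_\mu^2=\sum_{k,l}\int_0^\infty\!\!\int_0^\infty\min\{\mu(A_{k,s}),\mu(A_{l,t})\}\,ds\,dt. \tag{3}$$
Hence $[f]_\mu$ increases with $|f|$ and with $\mu$, and it is continuous along increasing sequences of nonnegative functions. Moreover $[f]^2_{c\mu}=c[f]^2_\mu$. If $\mu=\int\mu_x\,\nu(dx)$, concavity of the minimum gives
$$\int[f]^2_{\mu_x}\,\nu(dx)\le[f]^2_\mu. \tag{4}$$

**Lemma 1.** *The functional $[\,\cdot\,]_\mu$ satisfies the triangle inequality. For all $f$ and all $D\in\mathcal F$,*
$$\|f\|_{L^2(\mu)}\le[f]_\mu\le\sum_k\|f\mathbf 1_{L_k}\|_{L^2(\mu)},\qquad [V^{1/2}\mathbf 1_D]^2_\mu\le24\,\mu(V\mathbf 1_D). \tag{5}$$

*Proof.* The integrals $\int_0^sf_k^*$ are subadditive in $f$ [1, Chap. 2]. So $\int_0^sQ_{f+h,\mu}\le\int_0^s(Q_{f,\mu}+Q_{h,\mu})$ for all $s$. By Hardy's lemma, this inequality persists when both integrands are multiplied by a nonnegative decreasing function. Using $Q_{f+h,\mu}$ and then $Q_{f,\mu}+Q_{h,\mu}$ as that function, we get $\int Q_{f+h,\mu}^2\le\int(Q_{f,\mu}+Q_{h,\mu})^2$. The triangle inequality follows.

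The first two bounds in (5) come from $\sum_k(f_k^*)^2\le Q_{f,\mu}^2$ and from Minkowski's inequality. For $f=V^{1/2}\mathbf 1_D$ we have $f_k^*(u)\le2^{(k+1)/2}\mathbf 1\{u<\mu(D\cap L_k)\}$. The sum of these bounds is at most $(1-2^{-1/2})^{-1}$ times its largest term. Thus $Q_{f,\mu}(u)^2\le24\sum_k2^k\mathbf 1\{u<\mu(D\cap L_k)\}$, and we integrate over $u$. ∎

## 3. Correlations of V-uniformly ergodic Markov chains

In this section $K$ satisfies (2). If $x\in L_k$ and $B\subset L_l$, then $\mathbf 1_B\le2^{-l}V$, and so
$$|P^n(x,B)-\pi(B)|\le2M\rho^n2^{k-l}. \tag{6}$$
It follows that the chain pays few excess visits to any single level, wherever it starts.

**Lemma 2.** *Let $c_0:=2M/(1-\rho)$. If $B$ lies in one level, then for all $x\in X$ and $d\ge1$,*
$$\sum_{n=0}^{d-1}P^n(x,B)\le c_0+d\,\pi(B).$$

*Proof.* For $x\in B$ use (6) with $k=l$. For other $x$ apply the strong Markov property at the first entrance into $B$. ∎

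Fix $\nu$ and $N$, and put
$$\nu_j:=\nu P^j,\qquad m:=\sum_{j=1}^N\nu_j,\qquad\mu:=m+N\pi.$$
The mean square error will be controlled by
$$T(\varphi,f):=\sum_{j=1}^N\sum_{n=0}^{N-j}\nu_j\big(|\varphi|\,|P^nf-\pi(f)|\big).$$
We first estimate $T$ on indicators. The point is that the main term does not depend on the distance between the two levels.

**Lemma 3.** *Let $A\subset L_k$, $B\subset L_l$, $a:=\mu(A)$, $b:=\mu(B)$ and $\psi(a,b):=\min\{a,a^{1/3}b^{2/3}\}$. Then*
$$T(\mathbf 1_A,\mathbf 1_B)\le C\big(\psi(a,b)+\min\{k+1,N\}\,m(A)\pi(B)\big). \tag{7}$$

*Proof.* If $ab=0$, the left side vanishes. Otherwise let $\Lambda:=1+\log^+(a/b)$, so that $\Lambda\min\{a,b\}\le3\psi(a,b)$. Let $n_0$ be the least positive integer with $2^k\rho^{n_0}\le\min\{1,b/a\}$, and put $d:=\min\{n_0,N\}$. Then $d\le C(k+\Lambda)$ and $d\le C(\min\{k+1,N\}+\Lambda)$.

Terms of $T$ with $n\ge d$ occur only if $d=n_0$. By (6) they contribute at most $c_0\min\{a,b\}$. The terms with $n<d$ contribute at most $d\,m(A)\pi(B)+J$, where
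$$J:=\sum_{1\le j\le i\le N,\ i-j<d}\mathbb P_\nu(X_j\in A,\ X_i\in B).$$
Since $m(A)\le\min\{a,N\}$ and $N\pi(B)\le b$, we have $m(A)\pi(B)\le\min\{a,b\}$. So $d\,m(A)\pi(B)$ is bounded by the right side of (7).

It remains to bound $J$. Put $\alpha:=c_0+d\pi(A)$ and $\beta:=c_0+d\pi(B)$. Lemma 2 gives $J\le m(A)\beta$, which settles the case $a\le b$.

Let $b<a$. By Lemma 2 again,
$$N\pi(B)\le b<a\le c_0+2N\pi(L_k).$$
Since $d\le N$, this gives $d\pi(B)\le c_0+2d\pi(L_k)$. Also $d\pi(L_k)\le C(k+\Lambda)2^{-k}\le C\Lambda$. Therefore $\alpha,\beta\le C\Lambda$.

Let $Z_i$ be the number of $j\in\{1,\dots,i\}$ with $i-j<d$ and $X_j\in A$. We expand $Z_i^4$ over ordered indices $j_1\le j_2\le j_3\le j_4\le i$, as in Kac's moment formula. All four gaps are smaller than $d$, so the Markov property and Lemma 2 yield
$$\mathbb E_\nu\sum_{i=1}^N\mathbf 1_B(X_i)Z_i^4\le24\,m(A)\,\alpha^3\beta.$$
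By Hölder's inequality,
$$J=\mathbb E_\nu\sum_{i=1}^N\mathbf 1_B(X_i)Z_i\le m(B)^{3/4}\big(24\,m(A)\alpha^3\beta\big)^{1/4}\le C\Lambda\,a^{1/4}b^{3/4}\le Ca^{1/3}b^{2/3}.\qquad∎$$

We pass from sets to functions by integrating over level sets, as in the proof of Rio's covariance inequality [11].

**Proposition 1.** *If $[\varphi]_\mu$ and $[f]_\mu$ are finite, then*
$$T(\varphi,f)\le C\Big([\varphi]_\mu[f]_\mu+m\big(|\varphi|\min\{\ell,N\}\big)\,\pi(|f|)\Big).$$

*Proof.* Treating $f^+$ and $f^-$ separately, we may assume $f\ge0$. With $A_{k,s}:=L_k\cap\{|\varphi|>s\}$ and $B_{l,t}:=L_l\cap\{f>t\}$,
$$T(\varphi,f)\le\sum_{k,l}\iint T(\mathbf 1_{A_{k,s}},\mathbf 1_{B_{l,t}})\,ds\,dt.$$
The second term in (7) integrates to the second term of the assertion. For the first term, note that
$$\psi(a,b)\le\int_1^\infty\min\{a,rb\}\,r^{-5/3}\,dr.$$
Moreover,
$$\sum_{k,l}\iint\min\{\mu(A_{k,s}),r\mu(B_{l,t})\}\,ds\,dt=\int_0^\infty Q_{\varphi,\mu}(u)Q_{f,\mu}(u/r)\,du\le\sqrt r\,[\varphi]_\mu[f]_\mu.$$
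Since $\int_1^\infty r^{-7/6}dr=6$, the claim follows. ∎

Given $f$, we always write $g:=f-\pi(f)$. Let $[f]_\pi<\infty$, and apply Proposition 1 with $\nu=\pi$ and $\varphi=g$. By (5), each of $[g]_\pi$, $\pi(|g|\ell)$ and $\pi(|f|)$ is at most $C[f]_\pi$. Dividing by $N$ and letting $N\to\infty$, we obtain
$$\sum_{n\ge0}\pi\big(|g|\,|P^ng|\big)\le C[f]_\pi^2. \tag{8}$$
Hence the *asymptotic variance*
$$\Phi(f):=\pi(g^2)+2\sum_{n\ge1}\pi(gP^ng)$$
is well defined, and $\Phi(f)\le C[f]^2_\pi$. For bounded $f$ it is the functional of [9]. For the stationary chain,
$$Ne_N^2(f,\pi)=\Phi(f)-2\sum_{n\ge1}\min\{n/N,1\}\,\pi(gP^ng)\longrightarrow\Phi(f). \tag{9}$$
In particular $\Phi^{1/2}$ is a seminorm, being a limit of seminorms.

## 4. Stability on classes of unbounded integrands

The initial distribution enters through
$$\bar\nu_N:=\frac1N\sum_{j=1}^N\nu P^j,\qquad\lambda_N:=\frac1N\int\min\{\ell,N\}^2\,d\nu.$$

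**Theorem 1.** *Let $K$ be $V$-uniformly ergodic. For all $\nu$, $N\ge1$, $t\ge0$ and all $f$ with $[f]_\pi<\infty$,*
$$\Big|\sqrt N\,e_N(f,\nu)-\sqrt{\Phi(f)}\Big|\le C\Big(t\sqrt{\lambda_N}+\big(1+\sqrt{\lambda_N}\big)\big[f\mathbf 1_{\{|f|>t\}}\big]_{\pi+\bar\nu_N}\Big). \tag{10}$$
*Consequently, (1) holds whenever*
$$\lim_{s\to\infty}\ \nu(V>s)\log s=0 \tag{I}$$
*and*
$$\lim_{t\to\infty}\ \limsup_{N\to\infty}\ \sup_{f\in F}\big[f\mathbf 1_{\{|f|>t\}}\big]_{\pi+\bar\nu_N}=0. \tag{U}$$

For uniformly bounded $F$ condition (U) is automatic, and $\nu(V)<\infty$ implies (I). So the theorem contains [9, Thm. 1].

The proof rests on two estimates. In both, $n(x)$ denotes the least $n\ge0$ with $\rho^nV(x)\le1$, so that $n(x)\le C\ell(x)$.

**Proposition 2.** *For all $\nu$, $N$ and all $\pi$-integrable $f$,*
$$Ne_N^2(f,\nu)\le C(1+\lambda_N)\,[f]^2_{\pi+\bar\nu_N}.$$

*Proof.* We may assume that $f\ge0$ and that the right side is finite. Put $S:=\sum_{j=1}^Nf(X_j)$ and $c:=\pi(f)$, and let $m,\mu$ be as in Section 3. Then $[f]_\mu^2=N[f]^2_{\pi+\bar\nu_N}$ and $Nc^2\le[f]^2_\mu$.

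*Step 1: a crude bound for every $\nu$.* Expanding the square and using Proposition 1,
$$\mathbb E_\nu S^2\le2T(f,f)+2Nc\,m(f)\le C[f]_\mu^2+CNc\,m(f)<\infty.$$
Since $m(f)=\mathbb E_\nu S\le(\mathbb E_\nu S^2)^{1/2}$, it follows that
$$\mathbb E_\nu(S-Nc)^2\le\mathbb E_\nu S^2+N^2c^2\le C\big([f]^2_\mu+N^2c^2\big). \tag{11}$$

*Step 2: the case $\nu(V)\le\pi(V)+M$.* Now (2) gives $\mu(V)\le CN$. Hence $[1]^2_\mu$, $m(\ell)$ and $m(\ell^2)$ are at most $CN$, and $m(f\ell)\le C\sqrt N[f]_\mu$. Proposition 1 and $Nc^2\le[f]^2_\mu$ yield
$$\mathbb E_\nu(S-Nc)^2\le2T(g,f)\le2T(f,f)+2c\,T(1,f)\le C[f]_\mu^2. \tag{12}$$

*Step 3: the general case.* Start at $x$, and let $r:=\min\{n(x),N\}$. Apply (11) to the first $r$ summands. If $r<N$, then $P^rV(x)\le\pi(V)+M$, so (12) applies to the remaining $N-r$ summands. The measures belonging to both blocks are dominated by $\mu_x:=\sum_{j=1}^NP^j(x,\cdot)+N\pi$. Thus
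$$\mathbb E_x(S-Nc)^2\le C\big([f]^2_{\mu_x}+c^2\min\{\ell(x),N\}^2\big).$$
Integrate with respect to $\nu$, and use (4) and $c^2\le[f]^2_{\pi+\bar\nu_N}$. ∎

**Proposition 3.** *If $|f|\le1$, then $|Ne_N^2(f,\nu)-\Phi(f)|\le C\lambda_N$ for all $\nu$ and $N$.*

*Proof.* We have
$$N^2e_N^2(f,\nu)=\sum_{j=1}^N\nu_j(u_j),\qquad u_j:=g^2+2g\sum_{n=1}^{N-j}P^ng. \tag{13}$$
From $|P^ng|\le\min\{2,M\rho^nV\}$ we get $|u_j|\le C\ell\le CV$. Jensen's inequality gives
$$P^j\ell(x)\le1+\log_2P^jV(x)\le C\ell(x).$$
Together with (2) this shows
$$|P^ju_j(x)-\pi(u_j)|\le C\min\{\ell(x),\rho^jV(x)\}.$$
Split the sum over $j$ at $n(x)$. It follows that $N^2|e_N^2(f,\delta_x)-e_N^2(f,\pi)|\le C\ell(x)^2$. The left side is also at most $4N^2$. Integrating over $x$, we obtain $N|e_N^2(f,\nu)-e_N^2(f,\pi)|\le C\lambda_N$.

Finally $|\pi(gP^ng)|\le C\rho^n$, so (9) gives $|Ne_N^2(f,\pi)-\Phi(f)|\le C/N\le C\lambda_N$. ∎

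*Proof of Theorem 1.* Write $f=f'+f''$ with $f'':=f\mathbf 1_{\{|f|>t\}}$. Both $e_N(\cdot,\nu)$ and $\Phi^{1/2}$ are seminorms, and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. So the left side of (10) is at most
$$\big|Ne_N^2(f',\nu)-\Phi(f')\big|^{1/2}+\sqrt N\,e_N(f'',\nu)+\sqrt{\Phi(f'')}.$$
The three terms are bounded by Proposition 3, Proposition 2 and (8), respectively. This proves (10).

Condition (I) says that $r\,\nu(\ell\ge r)\to0$. Hence
$$\lambda_N=\frac1N\sum_{r=1}^N(2r-1)\,\nu(\ell\ge r)\to0.$$
Letting first $N\to\infty$ and then $t\to\infty$, we see from (U) that the left side of (10) tends to $0$ uniformly on $F$. Condition (U) and $[1]_\pi<\infty$ also show that $[f]_\pi$, and hence $\Phi(f)$, is bounded on $F$. So we may pass to squares, which gives (1). ∎

If $\nu$ has a bounded density with respect to $\pi$, then $\bar\nu_N\le c\pi$ for some $c$. In this case (I) holds, and (U) is equivalent to
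$$\lim_{t\to\infty}\ \sup_{f\in F}\big[f\mathbf 1_{\{|f|>t\}}\big]_\pi=0. \tag{U$_\pi$}$$
For a single function, (U$_\pi$) means $[f]_\pi<\infty$, by dominated convergence in (3).

A *weight* is a function $w$ which equals a constant $w_k\ge1$ on each $L_k$. From (5) and the Cauchy–Schwarz inequality,
$$\big[f\mathbf 1_{\{\ell>r\}}\big]_\pi\le\Big(\sum_{k\ge r}w_k^{-1}\Big)^{1/2}\|f\|_{L^2(w\pi)},\qquad r\ge0. \tag{14}$$

**Corollary 1.** *Let $K$ be $V$-uniformly ergodic. Then (1) holds in each of the following cases.*

*(a) $\nu(V)<\infty$, and $f^2\le V$ for all $f\in F$.*

*(b) $\nu$ has a bounded density, and $\{f^2\log(e+|f|):f\in F\}$ is uniformly $\pi$-integrable.*

*(c) $\nu$ has a bounded density, and $\{f^2w:f\in F\}$ is uniformly $\pi$-integrable for a weight with $\sum_kw_k^{-1}<\infty$.*

*Proof.* (a) We have $\{|f|>t\}\subset D:=\{V>t^2\}$. By (5) and (2),
$$\big[f\mathbf 1_{\{|f|>t\}}\big]^2_{\pi+\bar\nu_N}\le48\,\pi(V\mathbf 1_D)+C\nu(V)/N.$$
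This gives (U).

(b) For $0<u<1$ the number $N(u)$ of levels with $\pi(L_k)>u$ is at most $1+\log_2(\pi(V)/u)$, and $Q_{f,\pi}(u)^2\le N(u)\sum_kf_k^*(u)^2$. Distinguishing $y\ge u^{-1/4}$ from $y<u^{-1/4}$, we see that
$$N(u)\,y^2\le Cy^2\log(e+y)+Cu^{-3/4}.$$
Since $f_k^*(u)=0$ for $u\ge\pi(L_k\cap\{f\ne0\})$, it follows that
$$[f]_\pi^2\le C\pi\big(f^2\log(e+|f|)\big)+C\sum_k\pi\big(L_k\cap\{f\ne0\}\big)^{1/4}.$$
Apply this to $f\mathbf 1_{\{|f|>t\}}$. As $\pi(|f|>t)\to0$ uniformly on $F$ and $\pi(L_k)\le2^{-k}\pi(V)$, both terms tend to $0$ uniformly.

(c) Apply (14) with $r=0$ to $f\mathbf 1_{\{|f|>t\}}$. ∎

**Remark 1.** The norm also admits integrands which the earlier conditions miss, even in combination. Let $\pi$ be atomless and charge every level. Choose $D_k\subset L_k$ with $0<\varepsilon_k:=\pi(D_k)\le\exp(-2^k)$, and put
$$f:=\sum_{k\ge1}k^{-2}\varepsilon_k^{-1/2}\mathbf 1_{D_k}.$$
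Then $[f]_\pi\le\sum k^{-2}<\infty$. Suppose that $f=f_1+f_2+f_3$ with $f_1=O(V^{1/2})$, and let $\theta>0$. For large $k$ we have $\max\{|f_2|,|f_3|\}\ge f/3$ on $D_k$. Hence
$$\int_{D_k}\big(f_2^2\log(e+|f_2|)+f_3^2V^\theta\big)\,d\pi\ge\tfrac19k^{-4}\min\big\{\log\big(e+\tfrac13k^{-2}\varepsilon_k^{-1/2}\big),\,2^{\theta k}\big\}\to\infty.$$
So $f_2^2\log^+|f_2|$ and $f_3^2V^\theta$ cannot both be integrable.

If the marginals converge in a stronger sense, uniform integrability in Corollary 1(c) can be relaxed to boundedness.

**Corollary 2.** *Let $K$ be $V$-uniformly ergodic, and let $\sum_kw_k^{-1}<\infty$. Assume $|\nu P^j-\pi|\le\varepsilon_j\pi$ for all $j\ge1$, with finite numbers $\varepsilon_j\to0$. Then (1) holds for every bounded set $F\subset L^2(w\pi)$.*

*Proof.* By (14), $[f]_\pi$ is bounded on $F$. From (13) and (8),
$$N|e_N^2(f,\nu)-e_N^2(f,\pi)|\le C[f]^2_\pi\,\frac1N\sum_{j=1}^N\varepsilon_j\to0.$$
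So we may take $\nu=\pi$. Write $f=f'+f''$ with $f'':=f\mathbf 1_{\{\ell>r\}}$. By (14), (8) and (9), both $Ne_N^2(f'',\pi)$ and $\Phi(f'')$ are small for large $r$, uniformly in $N$ and $f\in F$.

For $f'$ we interpolate, as in [9]. The operator $h\mapsto\mathbf 1_{\{\ell\le r\}}(P^nh-\pi(h))$ has norm at most $2$ on $L^1(\pi)$ and at most $2^rM\rho^n$ on $L^\infty(\pi)$. By the Riesz–Thorin theorem, the $n$-th autocovariance of $f'$ is at most $(2^{r+1}M\rho^n)^{1/2}\|f\|^2_{L^2(\pi)}$ in absolute value. By (9), $Ne_N^2(f',\pi)\to\Phi(f')$ uniformly on $F$ for fixed $r$. We conclude with the triangle inequality, as for Theorem 1. ∎

**Remark 2.** The assumption on $\nu$ holds for $\nu=\pi$. It also holds if $\nu(V)<\infty$ and $|Ph|\le cV\|h\|_{L^1(\pi)}$ for all $h$, since then
$$|\nu_j(h)-\pi(h)|\le cM\rho^{j-1}\nu(V)\|h\|_{L^1(\pi)}.$$
If $P^k$ has this property in place of $P$, the same holds after discarding $k-1$ steps. This is the smoothing assumption of [9, Cor. 1]. The weight $V$ used there can thus be lowered to $\ell\,\log^{1+\varepsilon}(e+\ell)$, where $\ell\asymp1+\log V$.

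## 5. Necessity of the assumptions

We begin with the initial distribution.

**Proposition 4.** *There are a $V$-uniformly ergodic chain and a bounded function $f$ such that $Ne_N^2(f,\nu)\to\Phi(f)$ if and only if $\nu$ satisfies (I).*

*Proof.* On $X=\{0,1,2,\dots\}$ let $K(k,k-1)=1$ for $k\ge1$, and $K(0,k)=3\cdot4^{-k-1}$ for $k\ge0$. Let $V(k)=2^k$. The chain is aperiodic, $PV=V/2$ off $0$, and $PV(0)<\infty$. So it is $V$-uniformly ergodic [10, Thm. 16.0.1].

Take $f=\mathbf 1_{\{0\}}$. From a state $k>N$ the chain does not reach $0$ within $N$ steps. Therefore
$$Ne_N^2(f,\nu)=\sum_{k\le N}\nu(\{k\})\,Ne_N^2(f,\delta_k)+N\pi(\{0\})^2\,\nu(\{k:k>N\}).$$
By Theorem 1 and Fatou's lemma, the lower limit of the sum is at least $\Phi(f)$. Convergence to $\Phi(f)$ thus forces $N\nu(\{k:k>N\})\to0$, which is (I). The converse is Theorem 1. ∎

Now fix $X$, $\pi$ and $V$. Call $(K,\nu)$ *admissible* if $K$ is a $V$-uniformly ergodic Harris kernel with invariant distribution $\pi$, and $\nu$ has a bounded density with respect to $\pi$. Adding a constant to $f$ does not change the error, so we consider centred integrands.

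**Theorem 2.** *Let $\pi$ be atomless, and let $F$ be any set of integrable functions with $\pi(f)=0$.*

*(a) One has $\sup_N\sup_{f\in F}Ne_N^2(f,\nu)<\infty$ for every admissible pair if and only if $\sup_{f\in F}[f]_\pi<\infty$.*

*(b) The sequence $Ne_N^2(f,\nu)$ converges to a finite limit, uniformly on $F$, for every admissible pair if and only if $F$ satisfies (U$_\pi$). The limit is then $\Phi(f)$.*

The construction uses rare, long excursions, like the counterexamples in [2, 5]. Here the excursions follow the rearrangements $f_k^*$. Access to them is delayed, so that their speed changes $\Phi$ but does not change the error at a prescribed time.

*Proof.* Sufficiency follows from Proposition 2 and Theorem 1. For necessity we may assume $F\subset L^2(\pi)$, since otherwise independent sampling from $\pi$ has infinite error.

Suppose that (U$_\pi$) fails. This includes the case $\sup_F[f]_\pi=\infty$, in which we put $c_i:=i$. If the supremum is finite, choose $c>0$ such that for every $t$ some $f\in F$ has $[f\mathbf 1_{\{|f|>t\}}]^2_\pi>4c$, and put $c_i:=c$.

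*Step 1: disjoint sets carrying the norm.* For every $i$ and $\varepsilon>0$ there are $f\in F$ and $D\in\mathcal F$ with $\pi(V\mathbf 1_D)\le\varepsilon$ and $[f\mathbf 1_D]^2_\pi>4c_i$. In the unbounded case, partition $X$ into finitely many such sets $D$ and use the triangle inequality. In the bounded case, take $D=\{|f|>t\}$ with $t$ large and use Chebyshev's inequality.

One of $f^\pm\mathbf 1_D$ has squared norm larger than $c_i$. By monotone convergence it dominates a simple function $\varphi\ge0$, supported on finitely many levels, with $[\varphi]_\pi^2>c_i$.

Choose such pairs $(f_i,\varphi_i)$ successively, with rapidly decreasing $\varepsilon$. By (5), $[\varphi_i\mathbf 1_D]_\pi^2\le24\sup\varphi_i^2\cdot\pi(V\mathbf 1_D)$ for every $D$. So we can delete all later supports from that of $\varphi_i$ and still retain $[\varphi_i]^2_\pi>c_i$. We obtain disjoint sets $D_i:=\{\varphi_i>0\}$ with
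$$\sum_i\pi(V\mathbf 1_{D_i})\le\tfrac12.$$
On $D_i$ the function $f_i$ has constant sign, and $|f_i|\ge\varphi_i$.

*Step 2: paths and a ladder.* Fix $i$. Cut the interval $(0,\max_k\pi(D_i\cap L_k))$ into finitely many intervals, of lengths $q_p$, such that each $(\varphi_i)_k^*$ has a constant value $y_{k,p}$ on the $p$-th interval. As $\pi$ is atomless, after removing a null set from $D_i$ we can split $D_i\cap L_k$ into sets $D_{k,p}$, one for each $p$ with $y_{k,p}>0$, such that $\pi(D_{k,p})=q_p$ and $\varphi_i=y_{k,p}$ on $D_{k,p}$.

For fixed $p$, the sets $D_{k,p}$ in order of decreasing $k$ form the *$p$-th path* of $D_i$. By construction,
$$\sum_pq_p\Big(\sum_ky_{k,p}\Big)^2=[\varphi_i]^2_\pi>c_i. \tag{15}$$

Outside $\bigcup_iD_i$, and inside a set on which $V$ is bounded, choose disjoint *rungs* $R_0,R_1,\dots$ with $\pi(R_n)=2^{-n}\pi(R_0)>0$. The initial distribution will be $\nu:=\pi(\cdot\mid R_0)$.

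*Step 3: a family of kernels.* A *configuration* consists of a finite or infinite set of *active* indices $i$, together with speeds $\kappa_i\in\{\frac12,1\}$ and distinct integers $n_i$ such that
$$\pi(V\mathbf 1_{D_i})\le\pi(R_{n_i})/4.$$
Let $H$ be the complement of the rungs $R_1,R_2,\dots$ and of the active sets $D_i$. Thus $R_0\subset H$. To *move to* a set $D$ means to draw the next state from $\pi(\cdot\mid D)$. To *restart* means to move to $H$. The kernel $K$ is defined as follows.

- From $R_n$, move to $R_{n+1}$ with probability $\frac12$. If $n=n_i$ for an active $i$, move to the first set of the $p$-th path of $D_i$ with probability $\kappa_iq_p/\pi(R_n)$, for each $p$. With the remaining probability, restart.
- From a point of an active $D_i$, stay at that point with probability $1-\kappa_i$. Otherwise move to the next set of the path, or restart if there is none.
- From $H\setminus R_0$, restart.

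Write $K(x,\cdot)=G(x,\cdot)+s(x)\eta$, where $\eta:=\pi(\cdot\mid H)$ and $s$ is the restart probability. Comparing the inflow into each rung and each path set with its mass shows that $\pi G$ is the restriction of $\pi$ to $X\setminus H$. Hence $\pi(s)=\pi(H)$, and $\pi K=\pi$.

Let $W:=1$ on the rungs and $W:=2^k$ on the rest of $L_k$. Then $V/W$ is bounded above and below, and
$$GW\le\tfrac34W.$$
Indeed, on $R_{n_i}$ we have $GW\le\frac12+\pi(V\mathbf 1_{D_i})/\pi(R_{n_i})$, while each move along a path at least halves $W$. In particular the chain restarts almost surely from every point.

Furthermore $s\ge\frac14$ on $\{s>0\}$, and this set contains $H$. So $K$ is an aperiodic Harris kernel, $\{s>0\}$ is a small set, and
$$PW\le\tfrac34W+\eta(W)\mathbf 1_{\{s>0\}}.$$
By [10, Thm. 16.0.1], such a drift inequality implies $V$-uniform ergodicity for every $V$ equivalent to $W$. Thus $(K,\nu)$ is admissible.

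Suppose the configuration is finite. Replacing $W$ by $1$ on $H$ makes it bounded, so $K$ is uniformly ergodic. Theorem 1 with $V\equiv1$ then gives $Ne_N^2(f,\nu)\to\Phi(f)$ for each $f\in F$. If $\tau$ is the first restart time, the regenerative formula (cf. [8, (3.2)]) reads
$$\Phi(f)=\pi(H)\,\mathbb E_\eta\Big(\sum_{j<\tau}f(X_j)\Big)^2. \tag{16}$$
To verify it here, note that $G$ is a contraction on $L^1(\pi)$ whose powers decay geometrically on $L^\infty(\pi)$. So $h:=\sum_{n\ge0}G^nf$ converges in $L^2(\pi)$. From $\pi=\pi(H)\sum_n\eta G^n$ we get $\eta(h)=0$, and hence $h-Ph=f$. Both sides of (16) therefore equal $\pi(2fh-f^2)$.

*Step 4: the effect of the speed.* Consider two finite configurations which differ only in $\kappa_i$. Denote their asymptotic variances by $\Phi_1$ and $\Phi_{1/2}$. Under $\nu$ the rung $R_{n_i}$ is not reached before time $n_i$. So both have the same errors $e_N(\cdot,\nu)$ for $N\le n_i$.

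A tour started from $\eta$ enters the $p$-th path of $D_i$ with probability $\kappa_iq_p/\pi(H)$. Conditionally on reaching $R_{n_i}$, let $Z$ be the sum of $f_i$ collected on $R_0,\dots,R_{n_i}$. It is independent of the remainder of the tour.

The sum of $f_i$ along the $p$-th path is $Y_p=\sum_kf_i(\xi_k)$ at speed $1$, and $Y_p'=\sum_k\Gamma_kf_i(\xi_k)$ at speed $\frac12$. Here $\xi_k\sim\pi(\cdot\mid D_{k,p})$, the $\Gamma_k$ are geometric with mean $2$, and all are independent. Thus $\mathbb EY_p'=2\,\mathbb EY_p$, and $\mathbb EY_p'^2\ge4\,\mathbb EY_p^2$ by Jensen's inequality. At speed $\frac12$, the tours which no longer enter the path restart from $R_{n_i}$. By (16) and (15),
$$\begin{aligned}\Phi_{1/2}(f_i)-\Phi_1(f_i)&=\sum_pq_p\Big(\tfrac12\mathbb E(Z+Y_p')^2+\tfrac12\mathbb EZ^2-\mathbb E(Z+Y_p)^2\Big)\\&=\sum_pq_p\Big(\tfrac12\mathbb EY_p'^2-\mathbb EY_p^2\Big)\ \ge\ \sum_pq_p\,\mathbb EY_p^2\ >\ c_i.\end{aligned} \tag{17}$$

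*Step 5: small extensions.* Extend a finite configuration, with kernel $K'$, by further active sets of total measure $\delta$. Call the new kernel $K''$. The transitions change in three ways: on the new sets, by the probabilities of entering them, and through $\eta$. In total variation norm this gives
$$\int\|K''(x,\cdot)-K'(x,\cdot)\|\,\pi(dx)\le4\delta+2\delta/\pi(R_0).$$
Under $\nu$, all marginals of both chains are bounded by $\pi/\pi(R_0)$. So for fixed $N$ the laws of $(X_1,\dots,X_N)$ differ by $O(\delta)$ in total variation. For fixed $f\in L^2(\pi)$, the bound $\vartheta_N(f)^2\le N^{-1}\sum_jf(X_j)^2$ shows that $\vartheta_N(f)^2$ is uniformly integrable over all these laws. Hence $e_N(f,\nu)$ changes arbitrarily little once $\delta$ is small enough.

*Step 6: induction.* We activate indices $i_1<i_2<\cdots$ one at a time, starting with $N_0'=0$ and $\delta_0=1$. At stage $r$ choose $N_r>N'_{r-1}$ and an unused rung number $n\ge N_r$. Then choose $i=i_r$ so large that
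$$\pi(V\mathbf 1_{D_i})\le\pi(R_n)/4\qquad\text{and}\qquad\sum_{j\ge i}\pi(D_j)\le\delta_{r-1},$$
and put $n_i:=n$. By Step 4, $N_re_{N_r}^2(f_i,\nu)$ is the same for both speeds. By (17), for one of the speeds it differs from $\Phi(f_i)$ by more than $c_i/2$. Choose that speed. Since $Ne_N^2(f_i,\nu)\to\Phi(f_i)$ for the present finite configuration, there is $N_r'>N_r$ with
$$\big|N_r'\,e^2_{N_r'}(f_{i_r},\nu)-N_r\,e^2_{N_r}(f_{i_r},\nu)\big|>c_{i_r}/2. \tag{18}$$
By Step 5, choose $\delta_r>0$ such that (18) survives every extension of total measure at most $\delta_r$.

The kernel of the final configuration satisfies (18) for all $r$. So $Ne_N^2(\cdot,\nu)$ is not a uniform Cauchy sequence on $F$, which proves (b). If $\sup_F[f]_\pi=\infty$, then $c_{i_r}\to\infty$, and (18) proves (a). ∎

As a consequence, the condition on the weights in Corollary 2 is exact.

**Corollary 3.** *Let $\pi$ be atomless and charge every level, and let $F$ be the unit ball of $L^2(w\pi)$. Then (1) holds with $\nu=\pi$ for all $V$-uniformly ergodic kernels if and only if $\sum_kw_k^{-1}<\infty$.*

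*Proof.* Sufficiency is Corollary 2. Let the series diverge. Take sets $D_k\subset L_k$, $k\le n$, of equal positive measure, and put $f:=\sum_{k\le n}w_k^{-1}\mathbf 1_{D_k}$. Then
$$[f]^2_\pi\big/\|f\|^2_{L^2(w\pi)}=\sum_{k\le n}w_k^{-1}\to\infty.$$
Since $|\pi(f)|\le1$ on $F$, the centred class is unbounded in $[\,\cdot\,]_\pi$ as well. Theorem 2(a) provides an admissible pair for which $Ne_N^2(f,\nu)$ is unbounded in $N$ and $f\in F$. As $\nu\le c\pi$, the same is true of $Ne_N^2(f,\pi)$. But $Ne_N^2(f,\pi)\le N$ on $F$, so uniform convergence would imply boundedness. ∎

**Remark 3.** For atomless $\pi$, the centred unit ball of $L^2(w\pi)$ never satisfies (U$_\pi$). To see this, consider normalized indicators of small subsets of one level. By Theorem 2(b), a bounded initial density therefore cannot replace the smoothing assumption of [9, Cor. 1] for general kernels, although this is suggested after Remark 5 there.

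## 6. Extensions to integrands with infinite variance

As in [9, Sect. 5], consider the mean absolute error $\bar e_N(f,\nu):=\mathbb E_\nu|\vartheta_N(f)-\pi(f)|$. Under spectral assumptions, rates on $L^p(\pi)$ with $1<p<2$ were obtained in [13], and the optimal order $N^{1/p-1}$ in [6]. The function $Q_{f,\mu}$ gives this order without a spectral gap.

**Corollary 4.** *Let $K$ be $V$-uniformly ergodic and $1<p<2$. If $Q_{f,\pi+\bar\nu_N}(u)\le A\,u^{-1/p}$ for all $u>0$, then*
$$\bar e_N(f,\nu)\le C_p\big(1+\sqrt{\lambda_N}\big)A\,N^{1/p-1},$$
*where $C_p$ depends only on $p$, $M$, $\rho$ and $\pi(V)$.*

*Proof.* Let $\mu:=\pi+\bar\nu_N$. On $L_k$, truncate $f$ at $\pm f_k^*(1/N)$. Call the truncated function $f'$, and let $f'':=f-f'$. Then $Q_{f',\mu}(u)=Q_{f,\mu}(\max\{u,1/N\})$, so that
$$[f']^2_\mu\le\frac2{2-p}A^2N^{2/p-1}.$$
Proposition 2 gives the asserted bound for $\bar e_N(f',\nu)\le e_N(f',\nu)$. For the remainder,
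$$\bar e_N(f'',\nu)\le\mu(|f''|)\le\int_0^{1/N}Q_{f,\mu}(u)\,du\le\frac p{p-1}A\,N^{1/p-1}.\qquad∎$$

**Remark 4.** In the following two cases $A$ and $\lambda_N$ can be bounded independently of $N$.

- Let $|f|^p\le V$ and $\nu(V)<\infty$. Summing a geometric series gives $Q_{f,\mu}(u)\le C_p(\mu(V)/u)^{1/p}$.
- Let $\nu$ have a bounded density, and let $f\in L^p(w\pi)$ with $\sum_kw_k^{-1/(p-1)}<\infty$. Use $f_k^*(u)\le u^{-1/p}\|f\mathbf 1_{L_k}\|_{L^p(\mu)}$ and Hölder's inequality.

The second case allows the weight $\ell^{\,p-1+\varepsilon}$, whereas [9, Cor. 3] uses the weight $V$.

## Conclusion

For $V$-uniformly ergodic chains, the uniform error asymptotics are governed by the sum of the rearrangements of the integrand on the levels of $V$. For atomless targets, centred integrands and initial distributions with bounded density, this describes exactly the classes on which all such chains attain the order $N^{-1/2}$, and the classes on which all of them attain the asymptotic constant uniformly. For bounded integrands, the moment condition on the initial distribution can be replaced by $\nu(V>s)=o(1/\log s)$, and in general by nothing weaker.
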